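\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\pp}{\mathbb{P}_{s_0}}
\newcommand{\ex}{\mathbb{E}_{s_0}}
\newcommand{\convp}{\xrightarrow{\pp}}
\newcommand{\te}{\widetilde{\varepsilon}_n}
\newcommand{\data}{X_{t_{0,n}},\ldots,X_{t_{n,n}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}

\begin{document}

\title[A short proof of posterior contraction]{A short proof of the posterior contraction rate for the dispersion coefficient of a stochastic differential equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the posterior contraction theorem of Gugushvili and Spreij for a deterministic dispersion coefficient. One application of the Cauchy--Schwarz inequality bounds the likelihood ratio from above and below on the whole parameter set. No entropy bounds, tests or empirical process theory are needed.
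\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

Let $W$ be a Brownian motion, let $s$ be a positive deterministic function, and consider the equation
\begin{equation}
\label{sde}
dX_t=s(t)\,dW_t,\quad X_0=0,\quad t\in[0,1].
\end{equation}
Write $\mathbb{P}_s$ for the law of its solution. The problem is to recover the dispersion coefficient $s$ from the values of $X$ at the times $t_{i,n}=i/n$, $i=0,\ldots,n$. The increments $Y_i=X_{t_{i,n}}-X_{t_{i-1,n}}$ over the intervals $J_i=[t_{i-1,n},t_{i,n}]$ are independent centred normal variables, so the likelihood is
\begin{equation}
\label{likelih}
L_n(s)=\prod_{i=1}^n\left(2\pi\int_{J_i}s^2(u)\,du\right)^{-1/2}\exp\left(-\frac{Y_i^2}{2\int_{J_i}s^2(u)\,du}\right).
\end{equation}
A prior $\Pi$ on a class $\mathcal{X}$ of coefficients leads to the posterior
\begin{equation*}
\Pi(\mathcal{S}\mid\data)=\frac{\int_{\mathcal{S}}L_n(s)\,\Pi(ds)}{\int_{\mathcal{X}}L_n(s)\,\Pi(ds)}.
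\end{equation*}
It contracts at rate $\varepsilon_n$ if the mass it leaves outside the ball of radius $\varepsilon_n$ about the true coefficient $s_0$ tends to zero in $\pp$-probability. The general theory of such rates was developed in \cite{ghosal00}, \cite{shen01} and \cite{ghosal07}.

For the model \eqref{sde}, consistency of the posterior is due to \cite{gs14a}. Theorem 1 of \cite{gs14b} gives the $L_2$-rate $n^{-1/3}\log n$ for coefficients with a bounded derivative, under the sole requirement on the prior that it give enough mass to small uniform balls about $s_0$. The proof there rests on empirical process theory. Here we derive the theorem from the mean and variance of a single quadratic form in the noise.

Section \ref{result} states the theorem, and Section \ref{discussion} relates the argument to earlier work. The proof is in Section \ref{proof}, with two short computations left to the Appendix.

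We write $|v|$ for the Euclidean norm of a vector, and $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the $L_2$- and supremum norms on $[0,1]$. For non-negative quantities, $x\lesssim y$ and $y\gtrsim x$ both stand for $x\leq Cy$ with a constant $C$ not depending on $n$, and $x\asymp y$ stands for $x\lesssim y\lesssim x$. We always take $n\geq2$.

\section{Main theorem}
\label{result}

The setting is that of \cite{gs14b}.

\begin{defin}
\label{classX}
Fix $0<\kappa<\mathcal{K}<\infty$ and $0<M<\infty$. The class $\mathcal{X}$ consists of the differentiable functions $s:[0,1]\to[\kappa,\mathcal{K}]$ with $\|s'\|_\infty\leq M$.
\end{defin}

\begin{assump}
\label{standing}
The observations $\data$ come from \eqref{sde} with $s=s_0$, for some $s_0\in\mathcal{X}$.
\end{assump}

The balls about $s_0$ in the two norms are denoted by
\begin{equation*}
U_{s_0,\varepsilon}=\{s\in\mathcal{X}:\|s-s_0\|_2<\varepsilon\},\quad
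V_{s_0,\varepsilon}=\{s\in\mathcal{X}:\|s-s_0\|_\infty<\varepsilon\}.
\end{equation*}

\begin{thm}
\label{mainthm}
Under Assumption \ref{standing}, let $\te\gtrsim n^{-1/3}$, and suppose that for some constant $\overline{C}>0$ the prior $\Pi$ on $\mathcal{X}$ satisfies
\begin{equation}
\label{priorC}
\Pi(U_{s_0,\te})\gtrsim e^{-\overline{C}n\te^2}.
\end{equation}
If $\widetilde{M}$ is a sufficiently large constant and $\varepsilon_n=\widetilde{M}\te$, then
\begin{equation*}
\Pi(U_{s_0,\varepsilon_n}^c\mid\data)\convp0.
\end{equation*}
\end{thm}

\begin{rem}
Theorem 1 of \cite{gs14b} has the same conclusion. It assumes $\te\asymp n^{-1/3}\log n$ and has $V_{s_0,\te}$ in place of $U_{s_0,\te}$ in \eqref{priorC}. Since $V_{s_0,\varepsilon}\subset U_{s_0,\varepsilon}$, it is a special case of the statement above. \qed
\end{rem}

\begin{rem}
The proof uses one event, of probability at least $1-112n^{-1/3}$, which is the same for all priors. In particular, $\Pi$ may depend on $n$. \qed
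\end{rem}

\section{Discussion}
\label{discussion}

Theorem \ref{mainthm} allows the rate $n^{-1/3}$, which is the minimax rate for this degree of smoothness; cf.\ \cite{hoffmann97}. The preprint \cite{gs14b} left open whether its logarithmic factor is needed. The abstract of the journal version, \cite{gs16}, already announces the optimal rate, so we claim no priority for removing the logarithm. Our contribution is the proof, and the comparison below refers to the preprint.

The original argument treats the numerator and the denominator of the posterior separately. Each requires a chaining inequality, Corollary 8.8 of \cite{geer00}, together with a bracketing entropy bound. For the numerator, $\mathcal{X}$ is also cut into dyadic shells. A second route, suggested in the same paper, is the general theory of \cite{ghosal07}; see \cite{hu10} for its use in heteroscedastic regression. Theorem 4 of \cite{ghosal07} is quick to invoke, but a proof along these lines comprises the Le Cam--Birg\'e tests, a covering number bound for $\mathcal{X}$, the combination of the tests over a cover, and a separate lower bound for the denominator. The direct calculations of \cite{gmss20} give the optimal rate for a conjugate histogram prior, but they use the explicit form of that posterior and do not apply to a general prior.

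The proof below needs none of these tools. Its only probabilistic step is Chebyshev's inequality for one random variable that does not depend on $s$. This yields the two-sided bound \eqref{sandwich}, which handles the numerator and the denominator at once.

The ingredients have precedents. The identity \eqref{identity} is also the starting point of \cite{gs14b}. Bounding a linear process on an ellipsoid by Cauchy--Schwarz and a sum over eigenvalues is the standard computation for kernel classes; see \cite{mendelson02} and \cite{bartlett05}. Absorbing a linear noise term into a negative quadratic term is the idea behind the offset complexities of \cite{liang15}. The eigenvectors in Lemma \ref{noise} form the discrete cosine basis; see \cite{strang99}. The closest Bayesian work known to us is \cite{spokoiny19}, who also replace empirical process theory by a bound on one quadratic form in the score. Their form is built from the precision operator of a Gaussian prior, and they use concavity of the expected log-likelihood. Our form is an auxiliary device that reflects only the smoothness of the members of $\mathcal{X}$, which is why any prior satisfying \eqref{priorC} can be treated.

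\section{Proof of Theorem \ref{mainthm}}
\label{proof}

For $s\in\mathcal{X}$ define vectors $a,b,f,\mathcal{W}\in\mathbb{R}^n$ by
\begin{gather*}
a_i=\left(n\int_{J_i}s^2(u)\,du\right)^{1/2},\qquad b_i=\left(n\int_{J_i}s_0^2(u)\,du\right)^{1/2},\\
f_i=\frac{b_i^2}{a_i^2}-1,\qquad \mathcal{W}_i=1-\frac{nY_i^2}{b_i^2}.
\end{gather*}
The vector $f$ is deterministic and depends on $s$. The vector $\mathcal{W}$ does not depend on $s$, and under $\pp$ its coordinates are independent copies of $1-Z^2$, with $Z$ standard normal. By \eqref{likelih}, the likelihood ratio $R_n(s)=L_n(s)/L_n(s_0)$ satisfies
\begin{equation}
\label{identity}
2\log R_n(s)=\mathcal{W}^{\top}f-H,\quad\text{where}\quad H=\sum_{i=1}^n\left[f_i-\log(1+f_i)\right]\geq0.
\end{equation}
Let $D$ be the $(n-1)\times n$ matrix of first differences, $(Dv)_i=v_{i+1}-v_i$, and put
\begin{equation*}
A=I+n^{4/3}D^{\top}D,\qquad T_n=\mathcal{W}^{\top}A^{-1}\mathcal{W}.
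\end{equation*}
The weight $n^{4/3}$ is chosen so that $T_n$ and $n^{4/3}|Df|^2$ are both at most of order $n^{1/3}$.

\begin{proof}[Proof of Theorem \ref{mainthm}]
We work on the event $\{T_n\leq5n^{1/3}\}$, whose probability tends to one by Lemma \ref{noise}. Lemma \ref{calculus} provides a constant $B\geq1$ such that $f^{\top}Af\leq B(H+n^{1/3})$ for all $s\in\mathcal{X}$. Apply the Cauchy--Schwarz inequality to $A^{-1/2}\mathcal{W}$ and $A^{1/2}f$, and then use $\sqrt{xy}\leq(x+y)/2$. This gives, for all $s\in\mathcal{X}$ simultaneously,
\begin{equation*}
|\mathcal{W}^{\top}f|\leq\sqrt{T_n\,f^{\top}Af}\leq\sqrt{5Bn^{1/3}(H+n^{1/3})}\leq\frac{H}{2}+3Bn^{1/3}.
\end{equation*}
Hence, by \eqref{identity},
\begin{equation*}
-\frac{3H}{2}-3Bn^{1/3}\leq2\log R_n(s)\leq-\frac{H}{2}+3Bn^{1/3}.
\end{equation*}
The bounds on $H$ in Lemma \ref{calculus} turn this into
\begin{equation}
\label{sandwich}
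-Bn\|s-s_0\|_2^2-2Bn^{1/3}\leq\log R_n(s)\leq-\frac{n\|s-s_0\|_2^2}{4B}+2Bn^{1/3}.
\end{equation}
Using the upper bound on $U_{s_0,\varepsilon_n}^c$, the lower bound on $U_{s_0,\te}$, and \eqref{priorC}, we obtain
\begin{align*}
\Pi(U_{s_0,\varepsilon_n}^c\mid\data)
&\leq\frac{\int_{U_{s_0,\varepsilon_n}^c}R_n(s)\,\Pi(ds)}{\int_{U_{s_0,\te}}R_n(s)\,\Pi(ds)}\\
&\lesssim\exp\left(-\left(\frac{\widetilde{M}^2}{4B}-B-\overline{C}\right)n\te^2+4Bn^{1/3}\right).
\end{align*}
Since $n\te^2\gtrsim n^{1/3}$, the right-hand side tends to zero when the constant $\widetilde{M}$ is large enough.
\end{proof}

\appendix
\section*{Appendix}

The notation is that of Section \ref{proof}.

\begin{lemma}
\label{noise}
Under Assumption \ref{standing}, $\pp(T_n>5n^{1/3})\leq112n^{-1/3}$.
\end{lemma}

\begin{proof}
We have $(D^{\top}Dv)_i=2v_i-v_{i-1}-v_{i+1}$, with the conventions $v_0=v_1$ and $v_{n+1}=v_n$. For $k=0,\ldots,n-1$, the non-zero vector $v_i=\cos(\pi k(i-1/2)/n)$ obeys these conventions, and is therefore an eigenvector with eigenvalue
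\begin{equation*}
2-2\cos\frac{\pi k}{n}=4\sin^2\frac{\pi k}{2n}\geq\frac{4k^2}{n^2}.
\end{equation*}
These $n$ eigenvalues are distinct, so they make up the whole spectrum. Thus $G=A^{-1}$ has its eigenvalues in $(0,1]$, and
\begin{equation}
\label{trace}
\tr G^2\leq\tr G\leq1+\int_0^\infty\frac{dx}{1+4n^{-2/3}x^2}=1+\frac{\pi}{4}n^{1/3}\leq2n^{1/3}.
\end{equation}
The $\mathcal{W}_i$ are independent and centred, with $\ex\mathcal{W}_i^2=2$ and $\ex\mathcal{W}_i^4=60$. So the terms of $T_n=\sum_iG_{ii}\mathcal{W}_i^2+2\sum_{i<j}G_{ij}\mathcal{W}_i\mathcal{W}_j$ are pairwise uncorrelated, and
\begin{align*}
\ex T_n&=2\tr G\leq4n^{1/3},\\
\var_{s_0}T_n&=56\sum_iG_{ii}^2+16\sum_{i<j}G_{ij}^2\leq56\tr G^2\leq112n^{1/3}.
\end{align*}
The claim follows from Chebyshev's inequality.
\end{proof}

\begin{lemma}
\label{calculus}
There is a constant $B\geq1$, depending only on $\kappa$, $\mathcal{K}$ and $M$, such that for all $s,s_0\in\mathcal{X}$,
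\begin{equation*}
f^{\top}Af\leq B(H+n^{1/3})\quad\text{and}\quad\frac{n\|s-s_0\|_2^2}{B}-B\leq H\leq Bn\|s-s_0\|_2^2.
\end{equation*}
\end{lemma}

\begin{proof}
Implied constants in this proof depend only on $\kappa$, $\mathcal{K}$ and $M$. By the mean value theorem for integrals, $a_i$ is a value of $s$ on $J_i$, and $b_i$ is a value of $s_0$ on $J_i$. Hence $a_i,b_i\in[\kappa,\mathcal{K}]$, and both $|a_{i+1}-a_i|$ and $|b_{i+1}-b_i|$ are at most $2M/n$. The map $(x,y)\mapsto y^2/x^2$ is Lipschitz on $[\kappa,\mathcal{K}]^2$, so $|f_{i+1}-f_i|\lesssim1/n$ and
\begin{equation}
\label{smooth}
n^{4/3}|Df|^2\lesssim n^{1/3}.
\end{equation}
By Taylor's formula, $f_i-\log(1+f_i)=f_i^2/(2\theta_i^2)$ for some $\theta_i$ between $1$ and $b_i^2/a_i^2$, so that $\theta_i\asymp1$. Moreover, $|f_i|=|a_i-b_i|(a_i+b_i)/a_i^2\asymp|a_i-b_i|$. Consequently
\begin{equation}
\label{equiv}
H\asymp|f|^2\asymp|a-b|^2.
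\end{equation}
As $f^{\top}Af=|f|^2+n^{4/3}|Df|^2$, the first assertion follows from \eqref{smooth} and \eqref{equiv}.

For the second, note that
\begin{equation*}
(a_i-b_i)^2\leq n\int_{J_i}(s(u)-s_0(u))^2\,du\leq2(a_i-b_i)^2+\frac{8M^2}{n^2}.
\end{equation*}
The left inequality is the reverse triangle inequality in $L_2(J_i)$. The right one holds because $|s-s_0|\leq|a_i-b_i|+2M/n$ on $J_i$. Summing over $i$ and using \eqref{equiv} gives $H\lesssim n\|s-s_0\|_2^2\lesssim H+1/n$, as required.
\end{proof}

The proof of Theorem \ref{mainthm} is now complete. We end by showing that the method also gives the extension to smoother classes that is mentioned without proof in Remark 3 of \cite{gs14b}.

\begin{rem}
Let $\beta\geq2$ be an integer, and restrict $\mathcal{X}$ to the functions whose derivatives of orders $1,\ldots,\beta$ exist and are bounded by $M$. Then Theorem \ref{mainthm} holds for $\te\gtrsim n^{-\beta/(2\beta+1)}$. To see this, take $n>\beta$, $m=n^{1/(2\beta+1)}$, $\lambda=(n/m)^{2\beta}$ and $A=I+\lambda D_\beta^{\top}D_\beta$, where $D_\beta$ is the $(n-\beta)\times n$ matrix of differences of order $\beta$. The matrix $D$ entered the proof only through \eqref{trace} and \eqref{smooth}. It therefore suffices to show that $\lambda|D_\beta f|^2\lesssim m$ and $\tr A^{-1}\lesssim m$. The rest of the proof then applies with $m$ in place of $n^{1/3}$ and with other constants.

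We have $f_i=F(t_{i-1,n})-1$, where $F(z)=\int_z^{z+1/n}s_0^2\big/\int_z^{z+1/n}s^2$. The $\beta$th derivative of $F$ on $[0,1-1/n]$ is bounded uniformly in $s$ and $n$. Hence $\lambda|D_\beta f|^2\lesssim\lambda n^{1-2\beta}=m$.

Next, append to $D_\beta$ the $\beta$ rows that make the differences cyclic. This changes $A$ into a circulant matrix $A_c$ with eigenvalues
\begin{equation*}
1+\lambda(2\sin(\pi k/n))^{2\beta}\geq1+(4k/m)^{2\beta},\quad -n/2<k\leq n/2.
\end{equation*}
The symmetric matrix $A^{-1}-A_c^{-1}=A^{-1}(A_c-A)A_c^{-1}$ has rank at most $\beta$ and eigenvalues at most one. Therefore $\tr A^{-1}\leq\beta+\sum_{k\in\mathbb{Z}}(1+(4k/m)^{2\beta})^{-1}\lesssim m$. \qed
\end{rem}

\end{document}
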